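# Attainable Average Predictors of Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot et al. (2020) showed that the average of a Gaussian Random Feature (RF) predictor is close to Kernel Ridge Regression (KRR) with an effective ridge $\tilde\lambda$. Many other feature distributions have the same kernel. We determine which average predictors they can produce, as functions on the whole input space.

Every such average is a KRR predictor restricted to some subspace of the reproducing kernel Hilbert space, with an additional penalty matrix $R$. If $A$ is its hat matrix, then, up to a lower-order error, it can be obtained from $P$ i.i.d. features if and only if
$$\mathrm{Tr}\big[(I-A)R^{-1}\big]\le P.$$
The error is uniform in the kernel, the data and the ridge. Necessity is exact when the number of features is Poisson. The equation defining $\tilde\lambda$ is a case of equality. We also prove a rigidity theorem: any features whose training loss nearly matches that of $\tilde\lambda$-KRR reproduce, on average, its test predictions. Only second moments of the features are assumed.

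## 1 Introduction

A Random Feature model (Rahimi & Recht, 2008) replaces a kernel $K$ by $P$ independent random functions with second moment $K$. For Gaussian features and ridge $\lambda$, Jacot et al. (2020) found that averaging over the features gives approximately KRR with a larger ridge $\tilde\lambda$, determined by
$$P\,(1-\lambda/\tilde\lambda)=\mathcal N(\tilde\lambda),\qquad \mathcal N(\mu)=\sum_{i=1}^N\frac{d_i}{d_i+\mu}. \tag{1}$$
Here the $d_i$ are the eigenvalues of the Gram matrix.

Their argument uses Gaussianity twice. Random matrix theory gives the fitted values on the training set, and Gaussian conditioning extends these values to test points. Both steps can fail for other features. The extra ridge may depend on the direction. The average predictor may also acquire a component that vanishes on the training set, which no analysis of the training matrices alone would seem to detect.

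This suggests reversing the question. *Given the kernel, the ridge and the number of features, which functions of the labels arise as average RF predictors?* The answer is that each candidate predictor has a cost, measured in features. Equation (1) says that $\tilde\lambda$-KRR costs exactly $P$.

### 1.1 Contributions

We consider arbitrary square-integrable features and a fixed training set.

- With a Poisson number of features of mean $P$, the cost of the average predictor is at most $P$, with no error term. The cost includes the component that vanishes on the training set.
- With exactly $P$ features, the set of average predictors and the set of predictors of cost at most $P$ are at Hausdorff distance $O(P^{1/4})$, in a norm whose natural scale is $\sqrt P$. The constant is absolute.
- Up to one feature, no distribution has a uniformly smaller training loss than $\tilde\lambda$-KRR. Any distribution that comes close to this limit has an average predictor close to $\tilde\lambda$-KRR, including away from the data.

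### 1.2 Related works

**Deterministic equivalents.** The effective ridge and related formulas have been obtained for non-Gaussian features under concentration assumptions (Louart et al., 2018; Chouard, 2022; Latourelle-Vigeant & Paquette, 2023; Defilippis et al., 2024). Kim (2026) computes finite-width corrections. Equivalents that are not a scalar change of ridge appear for Gaussian mixtures (Benaych-Georges & Couillet, 2016) and for row sampling (Niu et al., 2025). These works start from a given distribution. The fixed-point equations of the last two guided our construction, although we use none of their estimates.

**Ensembles.** Dern et al. (2025) state that, under tail and rank assumptions, the average overparameterized ridgeless RF predictor equals the kernel interpolant. Example 3.3 satisfies those assumptions and shows that a further hypothesis is needed.

**Bounds valid for all distributions.** The closest earlier argument is that of Mourtada (2022), extended by Holzmüller (2021). It applies Jensen's inequality to leverage scores to show that Gaussian designs are nearly optimal for a scalar variance functional. We borrow this device. Optimal sampling of features is studied by Bach (2017) and Sernau et al. (2024), and minimax embeddings by Epperly & Webber (2026). These results concern particular error criteria, whereas we describe the set of predictors itself.

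**Tools.** We use the Mecke formula (Last & Penrose, 2017), the Schur product theorem, and a determinant identity for Poisson samples (Dereziński et al., 2020). The form of the answer is analogous to the trace bounds of Lurie–Cherkaev and Murat–Tartar for effective conductivities of composites (see Milton, 2002).

### 1.3 Outline

- Section 2 defines the model and the cost.
- Section 3 gives the general form of the average predictor.
- Section 4 states the characterization (Theorems 4.1 and 4.2).
- Section 5 states the rigidity result (Theorem 5.1), and Section 6 concludes.

Complete proofs of the three theorems are in the Supplementary Material.

## 2 Setup

Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Fix a ridge $\lambda>0$ and inputs $X=(x_1,\dots,x_N)$ such that $K_X=K(X,X)$ is invertible.

A *feature distribution with kernel $K$* is a probability space $(\Omega,\pi)$ with random variables $\phi(x)\in L^2(\pi)$ satisfying $\mathbb E[\phi(x)\phi(x')]=K(x,x')$. It may depend on $X$, $\lambda$ and $P$, but not on the labels $y\in\mathbb R^N$. We set
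$$\nu=P\pi,\qquad \varphi_\omega=\phi_\omega/\sqrt P,\qquad u_\omega=\varphi_\omega(X)\in\mathbb R^N.$$

**Definition 2.1 (Average RF predictor).** Draw $\omega_1,\dots,\omega_n$ independently from $\pi$, and let
$$S=\sum_j u_ju_j^T,\qquad G=(S+\lambda I)^{-1},\qquad A=SG=I-\lambda G.$$
The loss $|\sum_j\theta_ju_j-y|^2+\lambda|\theta|^2$ is minimized by $\hat\theta_j=u_j^TGy$, and its minimum is $y^T(I-A)y$. The average predictor is the linear map $\mathsf M$ given by
$$(\mathsf My)(x)=\mathbb E\sum_j\hat\theta_j\varphi_j(x).$$
In the *standard model*, $n=P$. In the *Poisson model*, $n$ is an independent Poisson variable of mean $P$. We write $\bar A=\mathbb EA$ and $\bar G=\mathbb EG$.

Call a subspace $\mathcal V\subset\mathcal H$ *admissible* if $f\mapsto f(X)$ is a bijection from $\mathcal V$ to $\mathbb R^N$. Let $\mathsf J_{\mathcal V}$ be the inverse bijection, and define $K_{\mathcal V}\succ0$ by $\|\mathsf J_{\mathcal V}z\|_{\mathcal H}^2=z^TK_{\mathcal V}^{-1}z$.

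**Definition 2.2 (Restricted kernel predictor and its cost).** For admissible $\mathcal V$ and $R\succeq0$, let
$$\mathsf M_{\mathcal V,R}\,y=\operatorname*{argmin}_{f\in\mathcal V}\ |f(X)-y|^2+\lambda\|f\|_{\mathcal H}^2+f(X)^TRf(X).$$
Explicitly, $\mathsf M_{\mathcal V,R}=\mathsf J_{\mathcal V}A_{\mathcal V,R}$, where $A_{\mathcal V,R}=(I+\lambda K_{\mathcal V}^{-1}+R)^{-1}$. Its *cost* is
$$\Phi(\mathcal V,R)=\mathrm{Tr}\big[(I-A_{\mathcal V,R})R^{-1}\big],$$
with $\Phi=\infty$ if $R$ is singular.

For example, the KRR predictor $\mathsf K_\mu y=K(\cdot,X)(K_X+\mu I)^{-1}y$ with $\mu>\lambda$ corresponds to $\mathcal V=\mathrm{span}\{K(\cdot,x_i)\}$ and $R=(\mu-\lambda)K_X^{-1}$. Its cost is $\mathcal N(\mu)/(1-\lambda/\mu)$, which equals $P$ exactly when $\mu=\tilde\lambda$.

### 2.1 Additional Notation

For $f\in\mathcal H$ and a linear map $\mathsf L:\mathbb R^N\to\mathcal H$, set
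$$\|f\|_\lambda^2=|f(X)|^2+\lambda\|f\|_{\mathcal H}^2,\qquad \|\mathsf L\|_{\mathrm{HS}}^2=\sum_{i=1}^N\|\mathsf Le_i\|_\lambda^2,$$
where $(e_i)$ is the standard basis.

These norms control test predictions. Given a test distribution $\mathcal D$, let $\beta$ satisfy
$$N\,\mathbb E_{\mathcal D}[f(x)^2]\le\beta\|f\|_\lambda^2\qquad\text{for all } f\in\mathcal H. \tag{2}$$
One can always take $\beta$ to be $N/\lambda$ times the norm of the integral operator of $K$ on $L^2(\mathcal D)$. If $\mathbb E[yy^T]=I$, then $\mathbb E_y\mathbb E_{\mathcal D}[(\mathsf Ly)(x)^2]\le\beta\|\mathsf L\|_{\mathrm{HS}}^2/N$.

We often use the following fact. For $B\succ0$,
$$0\preceq\Delta\preceq cB\quad\Longrightarrow\quad\mathrm{Tr}(\Delta B^{-1}\Delta)\le c\,\mathrm{Tr}\,\Delta, \tag{3}$$
because $\Delta^{1/2}B^{-1}\Delta^{1/2}\preceq cI$. Together with $A_{\mathcal V,R}\preceq A_{\mathcal V,0}$ and $R\preceq A_{\mathcal V,R}^{-1}-I$, it gives
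$$\|\mathsf M_{\mathcal V,R}\|_{\mathrm{HS}}^2\le\mathrm{Tr}\,A_{\mathcal V,R}\le\Phi(\mathcal V,R). \tag{4}$$

## 3 First Observations

This section applies to both models. Let $G^\circ$ be the resolvent formed by the features other than a distinguished one. It uses $P-1$ features in the standard model, and has the same law as $G$ in the Poisson model. Put $\bar G^\circ=\mathbb EG^\circ$ and, for fixed $\omega$,
$$w_\omega=\frac1{1+u_\omega^TG^\circ u_\omega},\qquad v_\omega=\mathbb E[w_\omega G^\circ u_\omega],\qquad h_\omega=u_\omega^Tv_\omega=1-\mathbb Ew_\omega.$$
By the Sherman–Morrison formula, $v_\omega^Ty$ is the mean coefficient of the feature $\omega$ when it is sampled, and $h_\omega\in[0,1)$ is its mean leverage.

**Lemma 3.1.** *We have*
$$(\mathsf My)(x)=\int\varphi(x)\,v^Ty\,d\nu,\qquad \bar A=\int uv^Td\nu,\qquad \mathrm{Tr}\,\bar A=\int h\,d\nu, \tag{5}$$
*and, for every $\omega$,*
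$$\lambda|v_\omega|^2\le v_\omega^T(\bar G^\circ)^{-1}v_\omega\le h_\omega(1-h_\omega). \tag{6}$$

*Proof.* Exchangeability gives (5) in the standard model, and the Mecke formula (recalled in A.1) gives it in the Poisson model. The first inequality in (6) holds because $\bar G^\circ\preceq I/\lambda$. For the second, expand $\mathbb E[(wu-z)^TG^\circ(wu-z)]\ge0$ at $z=(\bar G^\circ)^{-1}v$. This yields
$$v^T(\bar G^\circ)^{-1}v\le\mathbb E[w^2u^TG^\circ u]=\mathbb E[w(1-w)]\le h(1-h).\qquad\square$$

Since $\int\varphi(x)\varphi(x')\,d\nu=K(x,x')$, every $a\in L^2(\nu)$ satisfies
$$\Big\|\int a\,\varphi(\cdot)\,d\nu\Big\|_{\mathcal H}\le\|a\|_{L^2(\nu)}. \tag{7}$$
In particular, $\mathsf M$ takes values in $\mathcal H$.

**Proposition 3.2.** *There are a unique admissible $\mathcal V$ and a unique $R\succeq0$ with $\mathsf M=\mathsf M_{\mathcal V,R}$. They satisfy*
$$y^T\bar AR\bar Ay=y^T(I-\bar A)y-\big(|\bar Ay-y|^2+\lambda\|\mathsf My\|_{\mathcal H}^2\big). \tag{8}$$

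*Proof.* Since $\mathbb ES=K_X\succ0$, we have $\bar A\succ0$. As $(\mathsf My)(X)=\bar Ay$, the range $\mathcal V$ of $\mathsf M$ is admissible and $\mathsf M=\mathsf J_{\mathcal V}\bar A$. This forces $R=\bar A^{-1}-I-\lambda K_{\mathcal V}^{-1}$, which gives (8).

It remains to see that (8) is nonnegative. We have $y^T(I-\bar A)y=\mathbb E|Ay-y|^2+\lambda\mathbb E|\hat\theta|^2$. By Jensen's inequality and (7),
$$\mathbb E|Ay-y|^2\ge|\bar Ay-y|^2,\qquad \mathbb E|\hat\theta|^2\ge\int(v^Ty)^2d\nu\ge\|\mathsf My\|_{\mathcal H}^2.\qquad\square$$

The right side of (8) is the gain in regularized loss obtained by averaging.

For Gaussian features, $\mathcal V$ is the span of the $K(\cdot,x_i)$ (Jacot et al., 2020, Proposition 3.1). This fails in general.

**Example 3.3.** Take $N=1$, $y=1$ and one test point $x$. Let $(\phi(x_1),\phi(x))$ equal $(1,2)$ or $(2,-1)$ with equal probability. Then $K(x,x_1)=0$, so every KRR predictor vanishes at $x$. If the two values are drawn $n_1$ and $n_2$ times, the RF prediction at $x$ is
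$$\frac{2(n_1-n_2)}{n_1+4n_2+P\lambda}.$$
Pairing $(n_1,n_2)$ with $(n_2,n_1)$ shows that its mean is strictly positive for every $P$, even at $\lambda=0$.

## 4 Average Predictor

Our first theorem bounds the cost of every average predictor.

**Theorem 4.1.** *In the Poisson model, for every feature distribution with kernel $K$, the pair of Proposition 3.2 satisfies $R\succ0$ and*
$$\Phi(\mathcal V,R)\le P.$$

*Proof (sketch; see A.1).* The Jensen argument above only gives $\int vv^Td\nu\preceq\bar G\bar A$. We improve it to
$$\int\frac{vv^T}{1-h}\,d\nu\preceq\bar G\bar A.$$
To do so, we attach an artificial label to each feature and regress these labels on the vectors $u_j$. After centering, the interaction between two features is a series of odd powers of an inner product. It is therefore a positive semidefinite kernel and can be discarded. The Cauchy–Schwarz inequality and (6) then bound the cost by $\int h\,d\nu+\int(1-h)\,d\nu=P$. $\square$

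The standard model needs some error term: on a one-point space, the constant feature gives $R=0$. The next theorem provides that term, together with the converse.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds in the standard model, for all $K$, $X$, $\lambda>0$ and $P\ge1$.*

*(a) For every feature distribution with kernel $K$, there is a pair with $\Phi(\mathcal V,R)\le P$ and*
$$\|\mathsf M-\mathsf M_{\mathcal V,R}\|_{\mathrm{HS}}^2\le2\sqrt P+1.$$

*(b) For every pair with $\Phi(\mathcal V,R)\le P$, there is a finite mixture of centered Gaussian processes, with kernel exactly $K$, whose average predictor satisfies*
$$\|\mathsf M-\mathsf M_{\mathcal V,R}\|_{\mathrm{HS}}^2\le CP^{1/3}\log^{2/3}(2P).$$

*Proof (sketch; see A.2–A.4).* Part (a) compares the two models. For (b), we diagonalize $R$ and $K_{\mathcal V}^{-1}$ simultaneously. Directions with similar generalized eigenvalues are grouped into classes, and each class receives Gaussian features in proportion to its cost. We control the resulting hat matrix through two-sided bounds on a log-determinant, which avoids any dependence on $\lambda$ or on the spectrum. $\square$

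By (4), the predictors involved have squared norm up to $P$, so both errors are of lower order. For labels with $\mathbb E[yy^T]=I$, the mean squared discrepancy on test points is $O(\beta\sqrt P/N)$.

### 4.1 Predictions Away from the Training Set

Decompose the average predictor as
$$\mathsf My=K(\cdot,X)K_X^{-1}\bar Ay+\mathsf Dy.$$
The function $\mathsf Dy$ vanishes on $X$ and is orthogonal in $\mathcal H$ to the first term. By (8), Theorem 4.1 reads
$$\mathrm{Tr}\Big[\bar A^2(I-\bar A)\big(\bar A-\bar A^2-\lambda\bar AK_X^{-1}\bar A-\lambda\mathsf D^*\mathsf D\big)^{-1}\Big]\le P,$$
where the inverted matrix is positive definite. Thus the fitted values use part of the budget $P$, and the remainder limits $\mathsf D$. Only $\mathsf D^*\mathsf D$ enters, so the direction of the deviation is unconstrained.

For instance, let $K_X=I$ and $\gamma=P/N$. Consider $\bar A=aI$ with $0<a<1$, and $\mathsf D=a\tau\mathsf U$, where $\mathsf U$ is any isometry from $\mathbb R^N$ into the functions vanishing on $X$. The cost is at most $P$ if and only if
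$$\lambda\tau^2\le\frac1a-1-\lambda-\frac{1-a}{\gamma}.$$
The right side vanishes at the Gaussian value $a=1/(1+\tilde\lambda)$. With $\lambda=\gamma=1$ and $a=1/4$, it allows $\tau^2=5/4$. In that case the component that vanishes on the data is larger than the kernel interpolant of the fitted values.

## 5 Rigidity of the Effective Ridge

Since $\tilde\lambda$-KRR uses the whole budget, matching it on the training set should leave no freedom elsewhere. In the standard model this holds in the following exact form.

**Theorem 5.1.** *Take any feature distribution with kernel $K$, and let $\mu>\lambda$. Suppose that, for every $y$, the expected minimal loss with one of the $P$ features deleted is at most the minimal loss of $\mu$-KRR:*
$$\mathbb E\min_\theta\Big\{\Big|\sum_{j<P}\theta_ju_j-y\Big|^2+\lambda|\theta|^2\Big\}\le\min_{f\in\mathcal H}\big\{|f(X)-y|^2+\mu\|f\|_{\mathcal H}^2\big\}.$$
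*Then $\mu\ge\tilde\lambda$. Moreover, for random labels with $\mathbb E[yy^T]=I+K_X/\mu$,*
$$\mathbb E_y\|\mathsf My-\mathsf K_\mu y\|_\lambda^2\ \le\ P\Big(1-\frac\lambda\mu\Big)-\mathcal N(\mu)\ \le\ P\Big(1-\frac{\tilde\lambda}\mu\Big). \tag{9}$$

The proof is in A.5. The middle term of (9) is the residual of equation (1) at $\mu$, and the left side dominates $\|\mathsf M-\mathsf K_\mu\|_{\mathrm{HS}}^2$.

Suppose the labels come from a Gaussian process with covariance $K$, observed with noise of variance $\mu$. Then (2) and (9) give
$$\mathbb E_y\mathbb E_{\mathcal D}\big[(\mathsf My-\mathsf K_\mu y)(x)^2\big]\le\beta\,\frac PN\,(\mu-\tilde\lambda).$$
The hypothesis involves only the values of the features on the training set. The conclusion holds however those features extend to test points, provided their kernel is $K$.

## 6 Conclusion

Up to a lower-order error, $P$ random features produce on average exactly the restricted kernel predictors of cost at most $P$. The effective ridge is the smallest ridge within this budget, and it can only be approached by also reproducing the KRR predictions.

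The results have limits. The norm in Theorem 4.2 averages over labels, and the theorem is informative only for predictors whose squared norm is much larger than $\sqrt P$. We do not claim that its exponents are optimal. The features in part (b) depend on $X$ and include a rare component of large amplitude, so smaller classes, such as bounded features, may attain less. Finally, we have described the mean of the RF predictor and not its variance.

---

# Supplementary Material

## A Proofs

Section A.1 proves Theorem 4.1. Sections A.2–A.4 prove Theorem 4.2, and Section A.5 proves Theorem 5.1.

### A.1 The Cost Inequality

In the Poisson model, the sample is a Poisson process $\eta$ with finite intensity $\nu$. The Mecke formula (Last & Penrose, 2017, Chapter 4) states that, for nonnegative or integrable $F$,
$$\mathbb E\sum_{j_1,\dots,j_l\text{ distinct}}F(\omega_{j_1},\dots,\omega_{j_l},\eta)=\int\mathbb E\,F\Big(\omega_1,\dots,\omega_l,\eta+\sum_i\delta_{\omega_i}\Big)\,d\nu^{\otimes l}.$$
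Throughout this section we take $G^\circ=G$.

**Lemma A.1.** *In the Poisson model,* $\displaystyle\int\frac{vv^T}{1-h}\,d\nu\preceq\bar G-\lambda\bar G^2=\bar G\bar A$.

*Proof.* Fix $y\in\mathbb R^N$ and a bounded measurable $a:\Omega\to\mathbb R$. Define the square-integrable random vectors
$$b=\sum_ja_ju_j,\qquad c=\int a\,w\,u\,d\nu,\qquad z=G(b-c).$$
By the Mecke formula, $\mathbb E[Gb]=\int av\,d\nu=\mathbb E[Gc]$. Hence $\mathbb Ez=0$. We expand
$$0\le\mathbb E\Big[\sum_j\big(u_j^TGy+u_j^Tz-a_j\big)^2+\lambda\big|(G-\bar G)y+z\big|^2\Big] \tag{10}$$
as a quadratic form in $(y,a)$.

*Terms quadratic in $y$.* These sum to
$$\mathbb E[y^TG(S+\lambda I)Gy]-\lambda|\bar Gy|^2=y^T(\bar G-\lambda\bar G^2)y.$$

*Cross terms.* Since $\mathbb Ez=0$, these sum to
$$2\,\mathbb E\big[y^TG(S+\lambda I)z-y^TGb-\lambda y^T\bar Gz\big]=-2\int a\,v^Ty\,d\nu.$$

*Terms quadratic in $a$.* These sum to
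$$\mathbb E\Big[\sum_ja_j^2-2b^Tz+z^TG^{-1}z\Big]=\int a^2d\nu-\mathbb E[b^TGb]+\mathbb E[c^TGc]. \tag{11}$$
For two points $\omega,\omega'$, use primes for quantities attached to $\omega'$. Set $\xi=\sqrt w\,G^{1/2}u$ and $\rho=\xi^T\xi'$. Since $|\xi|^2=1-w$, we have $|\rho|<1$.

Let $U=[u,u']$ and $G^{++}=(G^{-1}+UU^T)^{-1}$. The Woodbury identity gives $U^TG^{++}U=I_2-(I_2+U^TGU)^{-1}$. Its off-diagonal entry is
$$u^TG^{++}u'=\frac{\sqrt{ww'}\,\rho}{1-\rho^2},$$
and has absolute value at most $1$. The Mecke formula with $l=1$ and $l=2$ now gives
$$\mathbb E[b^TGb]=\int a^2h\,d\nu+\mathbb E\iint aa'\frac{\sqrt{ww'}\,\rho}{1-\rho^2}\,d\nu\,d\nu.$$
Also $c^TGc=\iint aa'\sqrt{ww'}\,\rho\,d\nu\,d\nu$. So (11) equals
$$\int a^2(1-h)\,d\nu-\mathbb E\iint aa'\sqrt{ww'}\,\frac{\rho^3}{1-\rho^2}\,d\nu\,d\nu.$$
The double integral equals
$$\sum_{l\ge1}\Big|\int a\sqrt w\,\xi^{\otimes(2l+1)}d\nu\Big|^2\ \ge\ 0.$$
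The interchange of sum and integral is justified by $\sqrt{ww'}\,|\rho|/(1-\rho^2)\le1$. Thus (11) is at most $\int a^2(1-h)\,d\nu$.

Returning to (10), we obtain
$$2\int a\,v^Ty\,d\nu-\int a^2(1-h)\,d\nu\le y^T(\bar G-\lambda\bar G^2)y.$$
Take $a=\mathbf 1_{\{h\le1-1/k\}}\,v^Ty/(1-h)$, which is bounded by (6), and let $k\to\infty$. $\square$

**Proof of Theorem 4.1.** Define
$$Q=\int vv^Td\nu,\qquad B=\int\frac h{1-h}\,vv^Td\nu,\qquad D=\bar G\bar A-Q.$$
Lemma A.1 says that $D\succeq B$. By (6), $h>0$ wherever $v\ne0$. Since $\int uv^Td\nu=\bar A$ is invertible, it follows that $B\succ0$.

By (7) and (8), $\bar AR\bar A\succeq\bar A(I-\bar A)-\lambda Q=\lambda D$. Hence $R\succ0$ and $\lambda R^{-1}\preceq\bar AD^{-1}\bar A$. The matrices $\bar G$ and $\bar A$ commute, and $\bar G\bar A=D+Q$, so
$$\Phi(\mathcal V,R)=\mathrm{Tr}[\lambda\bar GR^{-1}]\le\mathrm{Tr}\big[\bar G^{-1}(D+Q)D^{-1}(D+Q)\big]=\mathrm{Tr}\,\bar A+\mathrm{Tr}\big[\bar G^{-1}(Q+QD^{-1}Q)\big].$$
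The matrix Cauchy–Schwarz inequality, applied to $\sqrt{(1-h)/h}\,v$ and $\sqrt{h/(1-h)}\,v$, gives
$$QD^{-1}Q\preceq QB^{-1}Q\preceq\int_{h>0}\frac{1-h}h\,vv^Td\nu.$$
Using (5) and (6), we conclude that
$$\Phi(\mathcal V,R)\le\int h\,d\nu+\int_{h>0}\frac{v^T\bar G^{-1}v}{h}\,d\nu\le\int h\,d\nu+\int(1-h)\,d\nu=P.\qquad\square$$

### A.2 Comparison of the Two Models

**Proof of Theorem 4.2(a).** Let $\mathsf M_{\mathcal V,R}$ be the average predictor of the same distribution in the Poisson model. Its cost is at most $P$ by Theorem 4.1. Realize both models on one infinite i.i.d. sequence, always with normalization $1/\sqrt P$, and let $n$ be the Poisson count.

*Training values.* Adding $l$ features increases $A$ by a positive semidefinite matrix of rank at most $l$ and norm at most $1$. By Jensen's inequality, the two mean hat matrices are at squared Frobenius distance at most $\mathbb E|n-P|\le\sqrt P$.

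*Hilbert norm.* Let $v^{(l)}$ and $h^{(l)}$ be defined as in Section 3 with $l-1$ other features. Let $\tau_l$ be the mean trace of the hat matrix of $l$ features. Then $\tau_l\le l$, the sequence $(\tau_l)$ is nondecreasing, and $\int h^{(l)}d\nu=P\tau_l/l$.

For $1\le l\le l'$, we have $v^{(l)}_\omega-v^{(l')}_\omega=\Delta_\omega u_\omega$, where $\Delta_\omega$ is the difference of the two mean resolvents with $\omega$ included. Since $0\preceq\Delta_\omega\preceq I/\lambda$,
$$\lambda\int|v^{(l)}-v^{(l')}|^2d\nu\le\int(h^{(l)}-h^{(l')})\,d\nu\le P\tau_l\Big(\frac1l-\frac1{l'}\Big)\le\frac{P(l'-l)}{l'}.$$
The standard model has $v=v^{(P)}$, and the Poisson model has $v=\mathbb E\,v^{(n+1)}$. Apply the bound with $\{l,l'\}=\{P,n+1\}$, so that $l'\ge P$. By (5), (7) and Jensen's inequality,
$$\lambda\sum_i\|(\mathsf M-\mathsf M_{\mathcal V,R})e_i\|_{\mathcal H}^2\le\mathbb E|n+1-P|\le\sqrt P+1.$$
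Adding the two estimates proves the claim. $\square$

### A.3 Sums of Wishart Matrices

Let $T_1,\dots,T_m\succeq0$ and $s_1,\dots,s_m>0$. Put
$$T=\sum_kT_k,\qquad A_*=T(T+\lambda I)^{-1},\qquad t_k=\mathrm{Tr}[T_k(T+\lambda I)^{-1}].$$

**Lemma A.2.** *Let $n_k\ge t_k+1$ be integers. Form $S$ and $A$ from independent centered Gaussian vectors, of which $n_k$ have covariance $T_k/s_k$ for each $k$. Then, for every $N\times N$ matrix $Z$,*
$$\mathrm{Tr}[Z(\mathbb EA-A_*)]\le\mathcal G+\mathrm{Tr}\big[Z^T(\mathbb EA+\tfrac12A_*)Z\big],$$
*where*
$$\mathcal G=\sum_k\Big[\frac{(n_k-t_k-s_k)^2}{s_k}+\frac32\log n_k+2\Big].$$

*Proof.* **Upper bound on the log-determinant.** Let $\Lambda\succ0$. If the counts were independent Poisson variables with means $s_k$, we would have $\mathbb E\det(\Lambda+S)=\det(\Lambda+T)$ (Dereziński et al., 2020).

To see this, reduce to $\Lambda=I$. By Cauchy–Binet, $\det(I+S)$ is the sum of the Gram determinants of all subfamilies of the vectors. By the Mecke formula and the integral form of Cauchy–Binet, the subfamilies of size $l$ contribute on average the $l$-th elementary symmetric function of the eigenvalues of $T$.

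Restricting to the event that the counts equal the $n_k$, and applying Jensen's inequality, we get for our fixed counts
$$\mathbb E\log\det(\Lambda+S)\le\log\det(\Lambda+T)+\sum_k\big(\log n_k!+s_k-n_k\log s_k\big). \tag{12}$$

**Lower bound on the log-determinant.** Let $\chi_k$ be independent chi-squared variables with $n_k$ degrees of freedom. For fixed $x\in\mathbb R^N$, the variable $x^TSx$ has the law of $\sum_k(\chi_k/s_k)\,x^TT_kx$. The Gaussian integral formula for $\det^{-1/2}$ and Tonelli's theorem therefore give
$$\mathbb E\det(\lambda I+S)^{-1/2}=\mathbb E\det\Big(\lambda I+\sum_k\frac{\chi_k}{s_k}T_k\Big)^{-1/2}.$$
By Cauchy–Binet, $\det(\lambda I+\sum_k\alpha_kT_k)$ is a polynomial in $\alpha$ with nonnegative coefficients. Its logarithm is thus convex in $(\log\alpha_k)_k$. The tangent bound at $\alpha=(1,\dots,1)$ is
$$\det\Big(\lambda I+\sum_k\alpha_kT_k\Big)\ge\det(\lambda I+T)\prod_k\alpha_k^{t_k}.$$
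Put $r_k=n_k-t_k\ge1$. Then $\mathbb E\chi_k^{-t_k/2}=2^{-t_k/2}\Gamma(r_k/2)/\Gamma(n_k/2)$, and Jensen's inequality yields
$$\mathbb E\log\det(\lambda I+S)\ge\log\det(\lambda I+T)-\sum_k\Big(t_k\log\frac{s_k}2+2\log\frac{\Gamma(r_k/2)}{\Gamma(n_k/2)}\Big). \tag{13}$$

**Size of the gap.** Stirling's bounds give $\log n!\le n\log n-n+\frac12\log n+1$ and, for $x>0$,
$$0\le2\log\Gamma(x/2)-\big[(x-1)\log(x/2)-x+\log2\pi\big]\le\frac1{3x}.$$
Dropping the index $k$, the sum of the corresponding terms in (12) and (13) is therefore at most
$$r\log\frac rs-r+s+\frac32\log n-\log r+1+\frac1{3r}\ \le\ \frac{(r-s)^2}s+\frac32\log n+2.$$
Take $\Lambda=\lambda(I+Y)^{-1}$ with $Y\succ-I$. We have
$$\det(I+Y)\det(\Lambda+S)=\det(I+YA)\det(\lambda I+S),$$
and the same identity holds with $T,A_*$ in place of $S,A$. Subtracting (13) from (12) gives
$$\mathbb E\log\det(I+YA)\le\log\det(I+YA_*)+\mathcal G\le\mathrm{Tr}(YA_*)+\mathcal G. \tag{14}$$

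**Choice of $Y$.** Let $Y=\frac12(Z+Z^T+ZZ^T)$, so that $Y\succeq-\frac12I$. Let $W=\frac12A^{1/2}(Z+Z^T)A^{1/2}$. The matrix $A^{1/2}YA^{1/2}$ dominates both $W$ and $-\frac12I$.

Define $\psi(x)=x-x^2$ for $x\le\frac12$, and $\psi(x)=\frac14$ otherwise. This function is nondecreasing and at least $x-x^2$. It is at most $\log(1+x)$ for $x\ge-\frac12$. By Weyl's monotonicity of eigenvalues,
$$\log\det(I+YA)\ge\mathrm{Tr}\,\psi(W)\ge\mathrm{Tr}\,W-\mathrm{Tr}\,W^2\ge\mathrm{Tr}(ZA)-\mathrm{Tr}(Z^TAZ).$$
The last step uses $\|W\|_F\le\|A^{1/2}Z\|_F$, which holds because $A\preceq I$. Inserting this into (14) proves the lemma. $\square$

### A.4 Construction of the Features

**Proof of Theorem 4.2(b).** By (4) and Proposition 3.2, both the target and every average predictor have squared norm at most $P$. We may therefore assume that $P$ exceeds an absolute constant. Set
$$m=\lceil(P/\log P)^{1/3}\rceil,\qquad \varepsilon=1/m,\qquad 1+\delta=(1+\varepsilon)^2,$$
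and assume $P\ge4m(m+1)$.

Write $\mathsf J=\mathsf J_{\mathcal V}$, $A_R=A_{\mathcal V,R}$ and $A_0=K_{\mathcal V}(K_{\mathcal V}+\lambda I)^{-1}$. For symmetric $\Delta$, let
$$\|\Delta\|_0^2=\|\mathsf J\Delta\|_{\mathrm{HS}}^2=\mathrm{Tr}(\Delta A_0^{-1}\Delta).$$

**Step 1: lowering the cost.** Let $R_1=(1+\delta)R+\delta I$ and $A_*=A_{\mathcal V,R_1}$. Since $I+R\preceq A_R^{-1}$, we have $A_R/(1+\delta)\preceq A_*\preceq A_R$. By (3) and (4),
$$\|A_R-A_*\|_0^2\le\delta^2P. \tag{15}$$
Let $x$ be a unit eigenvector of $R$ with eigenvalue $r$, and put $q=x^T(I-A_R)x$. Then $q\ge r/(1+r)$, so the corresponding eigenvalue of $R_1$ satisfies
$$r+\delta(1+r)\ge r(q+\delta)/q.$$
Also $x^T(I-A_*)x\le(q+\delta)/(1+\delta)$. Dividing and summing over an eigenbasis of $R$ gives
$$\Phi(\mathcal V,R_1)\le\frac{\Phi(\mathcal V,R)}{1+\delta}\le\frac P{(1+\varepsilon)^2}.$$

**Step 2: defining the mixture.** Let $T=\lambda(\lambda K_{\mathcal V}^{-1}+R_1)^{-1}$. Then $0\prec T\prec K_{\mathcal V}$ and $A_*=T(T+\lambda I)^{-1}$. Simultaneous diagonalization gives a basis $(\zeta_i)$ and numbers $g_i\in(0,1)$ such that
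$$T=\sum_i\zeta_i\zeta_i^T,\qquad K_{\mathcal V}=\sum_i\frac{\zeta_i\zeta_i^T}{1-g_i},\qquad \lambda R_1^{-1}=(T^{-1}-K_{\mathcal V}^{-1})^{-1}=\sum_i\frac{\zeta_i\zeta_i^T}{g_i}.$$
In particular, $\Phi(\mathcal V,R_1)=\sum_i\zeta_i^T(T+\lambda I)^{-1}\zeta_i/g_i$.

Assign $i$ to the class $k=\lceil mg_i\rceil\in\{1,\dots,m\}$. Let $T_k$ be the sum of $\zeta_i\zeta_i^T$ over class $k$, which may be zero, and define $t_k$ as in A.3. Since $g_i\le k/m$ in class $k$,
$$\sum_k\frac{m+1}k\,t_k\le(1+\varepsilon)\Phi(\mathcal V,R_1)\le\frac{mP}{m+1}.$$
Define
$$P_k=\frac{m+1}k\,t_k+\sigma,\qquad s_k=P_k-t_k,$$
with $\sigma$ chosen so that $\sum_kP_k=P$. Then $s_k\ge\sigma\ge P/(m(m+1))\ge4$. Also $t_k/P_k\le k/(m+1)$, so
$$\frac{P_k}{s_k}\le\frac{m+1}{m+1-k},\qquad\text{and hence}\qquad\sum_k\frac{P_k}{s_k}\le(m+1)(1+\log m). \tag{16}$$
Let $u$ be centered Gaussian with covariance $T_k/s_k$, where the class $k$ is drawn with probability $P_k/P$. In class $k$ we have $1-g_i<(m+1-k)/m$, so (16) gives
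$$P\,\mathbb E[uu^T]=\sum_k\frac{P_k}{s_k}T_k\preceq(1+\varepsilon)K_{\mathcal V}. \tag{17}$$

**Step 3: the mean hat matrix.** Draw $P$ copies of $u$, with hat matrix $A$ and class counts $n_k$. Each $n_k$ has mean $P_k$ and variance at most $P_k$.

For the analysis only, add independent vectors to each class until its count is $n_k'=\max(n_k,\lceil t_k+1\rceil)$. Denote the resulting matrices by $S'$ and $A'$. Since $\lceil t_k+1\rceil\le P_k-s_k/2$, we have
$$|n_k'-P_k|\le|n_k-P_k|,\qquad n'_k\le P,\qquad \mathbb En_k'\le2P_k,$$
and
$$n_k'-n_k\le(P_k-n_k-s_k/2)_+\le\frac{(n_k-P_k)^2}{2s_k}.$$
By (17), $\mathbb ES'\preceq4K_{\mathcal V}$. The map $S\mapsto S(S+\lambda I)^{-1}$ is operator monotone and operator concave, so $\mathbb EA\preceq\mathbb EA'\preceq4A_0$. Each added vector raises the trace of the hat matrix by at most $1$. By (3),
$$\|\mathbb EA'-\mathbb EA\|_0^2\le4\sum_k\mathbb E(n_k'-n_k)\le2\sum_k\frac{P_k}{s_k}. \tag{18}$$

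Let $\Delta=\mathbb EA'-A_*$. Apply Lemma A.2 conditionally on the counts, with a deterministic $Z$, and then average. This gives
$$\mathrm{Tr}(Z\Delta)\le\mathbb E\mathcal G+5\,\mathrm{Tr}(Z^TA_0Z).$$
Choosing $Z=A_0^{-1}\Delta/10$, we obtain
$$\|\mathbb EA'-A_*\|_0^2\le20\,\mathbb E\mathcal G\le20\sum_k\Big(\frac{P_k}{s_k}+\frac32\log P+2\Big). \tag{19}$$
By (16), both (18) and (19) are $O(m\log P)$.

**Step 4: rescaling and extending to all inputs.** Replace $u$ by $u/\sqrt{1+\varepsilon}$, so that now $P\,\mathbb E[uu^T]\preceq K_{\mathcal V}$. The new hat matrix $A''$ satisfies $0\preceq A-A''\preceq\varepsilon A$. By (3),
$$\|\mathbb EA-\mathbb EA''\|_0^2\le4\varepsilon^2P. \tag{20}$$
The features $\phi=\sqrt P\,\mathsf Ju$ lie in $\mathcal V$, so their average predictor is $\mathsf J\,\mathbb EA''$. By (15) and (18)–(20),
$$\|\mathsf J\,\mathbb EA''-\mathsf M_{\mathcal V,R}\|_{\mathrm{HS}}^2=O\Big(\frac P{m^2}+m\log P\Big)=O\big(P^{1/3}\log^{2/3}P\big),$$
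with absolute constants.

**Step 5: matching the kernel.** Let $K'$ be the kernel of these features. Since $K_{\mathcal V}=(\mathsf J^*\mathsf J)^{-1}$, the operator $\mathsf JK_{\mathcal V}\mathsf J^*$ is the orthogonal projection onto $\mathcal V$. Hence $\mathbb E\langle\phi,f\rangle_{\mathcal H}^2\le\|f\|_{\mathcal H}^2$ for all $f\in\mathcal H$, which shows that $K-K'$ is a positive semidefinite kernel.

With probability $p\in(0,1)$, replace $\phi$ by a centered Gaussian process with covariance $(K-(1-p)K')/p$. The resulting mixture has kernel exactly $K$.

Split the integral (5) for this mixture into its new and old components. By (6) and (7), the new component contributes a function of squared $\mathcal H$-norm at most $Pp|y|^2/(4\lambda)$. On the old component, $v_\omega$ is the expectation of a vector of norm at most $1/(2\sqrt\lambda)$, and the law of the other features has changed by at most $Pp$ in total variation. So $v_\omega$ converges uniformly to its former value as $p\to0$.

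The average predictor therefore converges to $\mathsf J\,\mathbb EA''$ in $\mathcal H$ for each $y$, and hence in $\|\cdot\|_{\mathrm{HS}}$. Taking $p$ small enough completes the proof. $\square$

### A.5 Rigidity

**Proof of Theorem 5.1.** Let $\Sigma=I+K_X/\mu$ and $t=\mathrm{Tr}\,\bar A\in(0,P]$. The minimal loss of $\mu$-KRR is $y^T\Sigma^{-1}y$, so the hypothesis says that
$$\lambda\bar G^\circ\preceq\Sigma^{-1}. \tag{21}$$

*Training values.* The difference of the two hat matrices is
$$\Delta=\bar A-K_X(K_X+\mu I)^{-1}=\Sigma^{-1}-\lambda\bar G.$$
Since $\bar G\preceq\bar G^\circ$, (21) gives $0\preceq\Delta\preceq\Sigma^{-1}$. Hence $t\ge\mathcal N(\mu)$, and by (3),
$$\mathbb E_y|\Delta y|^2=\mathrm{Tr}(\Delta\Sigma\Delta)\le t-\mathcal N(\mu). \tag{22}$$

*Hilbert norm.* The KRR predictor has the representation (5) with $v$ replaced by $v^*=\Sigma^{-1}u/\mu$. By (7),
$$\lambda\,\mathbb E_y\|\mathsf My-\mathsf K_\mu y\|_{\mathcal H}^2\le\mathcal I,\qquad \mathcal I=\lambda\int(v-v^*)^T\Sigma(v-v^*)\,d\nu.$$
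By (21) and (6), $\lambda v^T\Sigma v\le h(1-h)$. By Cauchy–Schwarz, $\int h^2d\nu\ge t^2/P$. Expanding $\mathcal I$ and using $t\ge\mathcal N(\mu)$, we get
$$0\le\mathcal I\le t-\frac{t^2}P-\frac{2\lambda}\mu\,t+\frac\lambda\mu\,\mathcal N(\mu)\le\frac tP\Big[P\Big(1-\frac\lambda\mu\Big)-t\Big].$$
The bracket is therefore nonnegative. Since $t\le P$, it is also at least $\mathcal I$. Adding (22) proves the first inequality in (9).

The function $\mu\mapsto P(1-\lambda/\mu)-\mathcal N(\mu)$ is strictly increasing and vanishes at $\tilde\lambda$. We have just shown that it is nonnegative at $\mu$, so $\mu\ge\tilde\lambda$. Finally, $\mu\mapsto\mu\mathcal N(\mu)$ is increasing, so
$$\mu\,\mathcal N(\mu)\ge\tilde\lambda\,\mathcal N(\tilde\lambda)=P(\tilde\lambda-\lambda).$$
This is the second inequality in (9). $\square$
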